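# Near-Optimal Multipath Routing Without Acknowledgments: Finite Generations, Small Relay Buffers and Constant Work per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Radunović, Gkantsidis, Key, Rodriguez and Hu showed that a credit-based primal-dual algorithm for opportunistic routing converges to the utility-optimal rates with bounded queues. Their theorem concerns a fluid model with perfect acknowledgments and infinite coding generations. We give a packet-level theorem that needs none of the three.

With one generation per frame of about $G$ slots, the decoded rates come within $O(\sqrt{\ln G/G})$ of the optimum. Each relay stores $O(\sqrt{G\ln G})$ packets, and the coding work per payload bit is bounded independently of $G$. We assume finitely many transmission modes, memoryless losses with known statistics, shared randomness, an exact max-weight scheduler, and packets of at least $\sqrt G$ bits.

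If every transmission can be lost, our utility gap has the best order possible for equally reliable schemes that schedule each generation in advance over a comparable span. On a two-hop line, our buffers are within a factor $O(\ln G)$ of what this gap requires even with acknowledgments.

## 1 Introduction

A packet sent in a wireless mesh is often overheard by several nodes, and opportunistic routing turns this into throughput [2]. The difficulty is to keep the receivers from forwarding the same information. Network coding was brought in so that they would not have to coordinate [3].

Radunović et al. [1] combined these ideas with fairness. Their main result (Theorem 2 of [1]) says that a primal-dual credit algorithm drives the flow rates to the utility maximizer, and the credit queues on active links to shadow prices. The theorem is stated for a fluid model. It assumes immediate and reliable reports of receptions and credits, and credits become decoded packets only as the generation size tends to infinity. Imperfect signaling is left open in [1], and finite generations are handled by a heuristic.

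Later work removes these assumptions at a price. With acknowledgments, coding is unnecessary [5, 6]. Without them, relays can mix packets inside a finite buffer or batch [11, 12, 14], but the work per packet then grows as the rate approaches capacity. On a single path, relays can instead decode and re-encode cheap block codes [13, 16], but they must then store whole blocks.

We avoid all three costs in an arbitrary mesh with many flows. Under the assumptions of Section 2, our contributions are the following.

- We give a discrete-time credit algorithm with one counter per node and flow. Its rates and prices converge exactly, even if the information available at time $t$ is $O(t/\ln^2t)$ slots old (Section 3).
- We turn the credits into decoded packets without acknowledgments. For a rate gap $\varepsilon$, generations have $O(\varepsilon^{-2}\ln(1/\varepsilon))$ packets, relays store $O(\varepsilon^{-1}\ln(1/\varepsilon))$ packets, and the work per payload bit is bounded independently of $\varepsilon$. Packets need $\Omega(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$ bits. The main new tool is a streaming relay code (Section 4).
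- We prove that the utility gap is order-optimal for open-loop schemes on lossy networks, and that the buffers are worst-case optimal up to a logarithm (Section 5).

We know of no earlier feedback-free scheme with buffers nearly linear in $1/\varepsilon$ and bounded work per bit, even on a two-hop line.

## 2 Model

### 2.1 PHY and MAC

There are $N$ nodes and time is slotted. In each slot the network uses one of finitely many *modes*, each of which fixes an activation profile, powers and rates. In mode $m$, node $i$ sends $R_i(m)\in\{0,\dots,R\}$ packets.

Each packet is heard by a random set of nodes, whose law is known and depends only on $i$ and $m$. These sets are independent for different packets. Receivers of the same packet may be correlated. We write $C_{iJ}(m)$ for the expected number of packets from $i$ per slot that are heard by at least one node of $J$.

### 2.2 Traffic

There are finitely many unicast flows. Flow $c$ has an unlimited supply of data at $\mathrm{Src}(c)$, and a path of links of positive capacity to $\mathrm{Dst}(c)$. Its utility $U_c:[0,\infty)\to[-\infty,\infty)$ is continuous, increasing, strictly concave, and finite on $(0,\infty)$. The logarithm is allowed.

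A *configuration* is a mode together with a choice of at most one flow for each transmitter.

### 2.3 Network Coding

Packets have $L$ bits. Data is divided into generations, which are never mixed. The nodes share random bits that are independent of the losses.

One *operation* is $L$ two-input bit XORs on packet contents. Work and storage refer to packet contents, and we do not count the description of a code or the computation of its decoding matrices. The reception information needed for decoding travels forward in ordinary packets, and its airtime is counted.

### 2.4 Credits and Signaling

Credits are virtual packets. Node $i$ has a price $\mu_i^c(t)\in\mathbb R$ for flow $c$, which is a weighted balance of its credit movements. We fix $\mu^c_{\mathrm{Dst}(c)}=0$ and abbreviate $\mu^c_{\mathrm{Src}(c)}$ to $\mu_S^c$.

As in [1], credits travel on a separate signaling plane. Here that plane may delay and lose messages, independently of the data plane. We assume only a known bound
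$$D(t)=O(t/\ln^2t)$$
such that all credit decisions made before slot $t-D(t)$ are known everywhere in slot $t$. An estimate $\hat\mu(t)$ may omit any of the later ones. Messages carry running totals, so $O(\ln^3T)$ suitably spaced successful exchanges in $T$ slots are enough.

## 3 Flow Control Without Acknowledgments

### 3.1 Feasible Rates

For a probability distribution $\alpha$ on configurations, put
$$x^c_{iJ}(\alpha)=\mathbb E_\alpha\big[1_{\{i\text{ serves }c\}}C_{iJ}(m)\big].$$
A *plan* is a triple $(f,y,\alpha)$ with $f,y\ge0$, in which no destination sends its own flow and
$$\sum_jy^c_{ij}-\sum_jy^c_{ji}=f_c1_{\{i=\mathrm{Src}(c)\}}\qquad(i\ne\mathrm{Dst}(c)),\tag{1}$$
$$\sum_{j\in J}y^c_{ij}\le x^c_{iJ}(\alpha)\qquad\text{for all }i,J,c.\tag{2}$$
By flow decomposition, the rate vectors of plans form the feasible set of [1]. A plan is *acyclic* if no $y^c$ has a directed cycle in its support.

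### 3.2 Utility Maximization

Let $f^*$ be the unique feasible maximizer of $\sum_cU_c(f_c)$. For $i\neq\mathrm{Dst}(c)$ define
$$W_i^c(m,\mu)=\int_{-\infty}^{\mu_i^c}C_{i,\{j:\mu_j^c\le u\}}(m)\,du=R_i(m)\,\mathbb E\Big(\mu_i^c-\min_{j\text{ hears}}\mu_j^c\Big)^+ .$$
Set $W^c_{\mathrm{Dst}(c)}=0$ and $\Psi(\mu)=\max_m\sum_i\max_cW_i^c(m,\mu)$. Integrating (2) over the sets $\{j:\mu^c_j\le u\}$ gives
$$\sum_{i,j,c}y^c_{ij}(\mu_i^c-\mu_j^c)\le\Psi(\mu).\tag{3}$$

The following *greedy decision*, due to Neely [5], satisfies (2) and attains equality in (3). Choose a configuration attaining $\Psi(\mu)$. If $i\ne\mathrm{Dst}(c)$ serves $c$, list the nodes of lower price in increasing order of price as $j_1,j_2,\dots$, and set
$$y^c_{ij_r}=C_{i,\{j_1,\dots,j_r\}}(m)-C_{i,\{j_1,\dots,j_{r-1}\}}(m).$$

By (1) and (3), $\varphi(\mu):=\Psi(\mu)-\langle\mu_S,f^*\rangle\ge0$. We call $\mu^*$ a *shadow price vector* if
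$$\varphi(\mu^*)=0,\qquad f_c^*\text{ maximizes }U_c(x)-\mu_S^{c*}x\text{ over }x\ge0\text{ for each }c.\tag{4}$$
These are the Lagrange multipliers of (1). They exist because the constraints are affine and some plan has $f>0$ [23, Theorem 28.2].

### 3.3 Maximization Algorithm

Fix $\gamma>0$. Slot $t\ge1$ has three steps, and the scheduler and the sources may use different estimates $\hat\mu(t)$.

**Scheduling and routing.** Let $y(t)$ be the greedy decision for $\hat\mu(t)$. It moves credits only.

**Flow control.** Each source sets
$$f_c(t)=\operatorname*{argmax}_{0\le x\le R+1}\Big\{U_c(x)-\hat\mu_S^c(t)x-\frac{t}{2\gamma}\big(x-f_c(t-1)\big)^2\Big\}.\tag{5}$$
This is an implicit form of the primal-dual update of [1].

**Prices.** For $i\ne\mathrm{Dst}(c)$,
$$\mu_i^c(t+1)=\mu_i^c(t)+\frac1t\Big(f_c(t)1_{\{i=\mathrm{Src}(c)\}}+\sum_jy^c_{ji}(t)-\sum_jy^c_{ij}(t)\Big).\tag{6}$$

**Lemma 1.** *From any initial state, $f(t)\to f^*$ and $\mu(t)$ converges to a shadow price vector. From the decisions of slots $1,\dots,T$ one can compute an acyclic plan whose rate vector tends to $f^*$ as $T\to\infty$.*

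The proof is in the appendix.

**Data.** Packets are sent in frames. A frame starting in slot $t$ executes the plan of Lemma 1, with $T$ the largest power of two below $t-D(t)$. It is idle if there is no such $T$. Section 4.2 describes the execution.

### 3.4 Convergence of the Algorithm

Put $\sigma=\sqrt{G\ln G}$. Let $r_c(T)$ be the number of packets of flow $c$ decoded by time $T$, divided by $T$.

**Theorem 1.** *In the model of Section 2 there are constants $K$ and $G_0$, depending only on the network and its set of flows, with the following property. Let $G\ge G_0$ be a power of four and let $L\ge\sqrt G$. From any initial credit state, and with no acknowledgment of data packets:*

*(a) $f(t)\to f^*$, and $\mu(t)$ converges to a shadow price vector.*

*(b) A frame lasts at most $G+K\sigma$ slots and carries one generation of each flow, of at most $RG$ packets. Each generation is decoded at the end of its frame with probability at least $1-1/G$.*

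*(c) Almost surely, for every flow,*
$$f_c^*-K\sqrt{\ln G/G}\le\liminf_{T}r_c(T)\le\limsup_{T}r_c(T)\le f_c^*.$$

*(d) No node other than $\mathrm{Dst}(c)$ ever stores more than $K\sigma$ packets of flow $c$.*

*(e) Every node, including a destination, performs at most $KG$ operations per frame.*

Part (a) is contained in Lemma 1, and the rest is proved in Section 4. By (c) and concavity, the utility gap is also $O(\sqrt{\ln G/G})$.

### 3.5 Comparison with the Fluid Theorem

Part (a) is the discrete-time counterpart of Theorem 2 of [1]. It tolerates unreliable signaling and needs no counters indexed by sets of receivers. Parts (b)–(e) concern real packets at a finite generation size, for which [1] has no guarantee.

The condition $L\ge\sqrt G$ is much weaker than asking a packet to hold one coding coefficient for every packet of its generation. If headers are free, as in the analysis of [1], our proof works for every $L$, with $KG\ln^2G$ in (e). One only replaces (7) below by ordinary matrix multiplication.

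## 4 Finite Generation Size

All linear algebra is over $\mathbb F_2$ and applies separately to each bit position of the packets. The *cost* of a matrix is the number of operations in an XOR circuit that applies it to a vector of packets. For a set $E$ of columns, $A_E$ is the corresponding submatrix. We use three standard facts.

- A uniformly random linear map from dimension $a$ to dimension $b$ is injective except with probability $2^{a-b}$. It is onto except with probability $2^{b-a}$.
- Transposing a matrix increases its cost by at most the number of its rows and columns [21].
- Strassen's algorithm multiplies $t\times t$ matrices with $O(t^{\log_27})$ bit operations and $O(t^2)$ workspace [20].

Cut a matrix and the packets into square tiles of side $\Theta(G^{1/4})$. The last fact then shows, for $w\ge G^{1/4}$, that
$$\text{a matrix with }O(w)\text{ rows and columns has cost }O(w^2G^{-1/25}).\tag{7}$$

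### 4.1 A Streaming Code for Relays

Consider $G$ slots with $R$ *positions* each. A random set $E$ of positions is *marked*. The marking patterns of different slots are i.i.d., with $\theta$ marks per slot on average. Constants in this subsection depend only on $R$.

**Proposition 1.** *Let $G$ be a large power of four and $L\ge\sqrt G$. For each $\theta\in[0,R]$ there are a random linear compressor and a random linear encoder, independent of $E$, with these properties.*

*(i) The compressor reads one packet per position and has written $\theta t\pm O(\sigma)$ packets after $t$ slots. The encoder writes one packet per position and has read $\theta t\pm O(\sigma)$ packets after $t$ slots, and at most $\theta G$ in all. The reading and writing times are deterministic. Each machine stores $O(\sigma)$ packets and performs $O(G)$ operations.*

*(ii) With probability $1-O(G^{-3/2})$, a decoder that knows $E$ can do each of the following in $O(G)$ operations. It can recover the marked inputs of the compressor from the output and the unmarked inputs. It can also recover the input of the encoder from the marked outputs.*

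The idea is as follows. A block of $b$ slots contains about $\theta b$ marks, with an uncertainty of order $\sqrt{b\ln G}$. The compressor at once releases slightly fewer than $\theta b$ combinations, which we call the *core*. With high probability none of them is redundant. It keeps only a small *margin* of further combinations. When two blocks are merged, their fluctuations partly cancel, so part of the two margins can be released as well.

Arrange the slots in a binary tree of intervals. A block at level $j$ has $b_j=2^j\sqrt G$ slots, and the root has $G$. For a large constant $\Gamma\ge2R+1$ put
$$d_j=\sqrt{b_j\ln G},\qquad k_j=\lfloor\theta b_j-\Gamma d_j\rfloor^+,\qquad w_j=\lceil3\Gamma d_j\rceil .$$
Let $c_0=k_0$ and $c_j=k_j-2k_{j-1}$ for $j\ge1$. Then $0\le c_j=O(d_j)$ for $j\ge1$.

Dense matrices are too expensive at the leaves, so we use the next lemma there. It is proved in the appendix.

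**Lemma 2.** *Let $n=Rb_0$ and let $\Gamma$ be a large enough constant. There are random matrices $A$ and $B$ of cost $O(n)$, with $n$ columns and with $k_0$ and $w_0$ rows, such that the following holds. For each fixed $E$ with $\big||E|-\theta b_0\big|\le2Rd_0$, with probability $1-O(G^{-2})$, $A_E$ has a right inverse and $\binom AB_E$ has a left inverse, both of cost $O(n)$.*

*Proof of Proposition 1.* **Construction.** The input of a leaf is its $n$ packets. The input of any other block is the concatenation of the margins of its children. Block $v$ multiplies its input by $A_v$ to get its core and by $B_v$ to get its margin. At the leaves these matrices come from Lemma 2. At level $j\ge1$ they are independent and uniform, with $c_j$ and $w_j$ rows. A subtree at level $j$ thus has $k_j$ core rows in all.

The compressor writes each core when its block ends, and finally writes the margin of the root.

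The encoder is the transpose of the map from the input to all the cores. When block $v$ starts, it reads $c_j$ packets $u_v$ and takes a vector $z_v$ from its parent, with $z_v=0$ at the root. It computes $A_v^{\mathsf T}u_v+B_v^{\mathsf T}z_v$. It splits this vector between the children, or writes it out if $v$ is a leaf.

**Part (i).** Both machines hold one leaf and $O(1)$ margins per level, which is $O(n+\sum_jw_j)=O(\sigma)$ packets. After $t$ slots they have handled $t/b_j\pm1$ blocks at level $j$. Moreover $\sum_jc_j=O(\sigma)$ and $\sum_jc_jG/b_j=\lfloor\theta G-\Gamma\sigma\rfloor^+$. This gives the counts.

The leaves cost $O(G)$ in total. By (7), each higher level costs $O((G/b_j)d_j^2G^{-1/25})=O(G^{24/25}\ln G)$, and there are $O(\ln G)$ levels.

**Ranks.** By Hoeffding's inequality, except with probability $O(G^{-7})$, every block $v$ at every level $j$ satisfies $\big||E\cap v|-\theta b_j\big|\le2Rd_j$. Fix such an $E$ and let $\kappa_v=|E\cap v|-k_j$. Then $\kappa_v\le2\Gamma d_j$, and $\kappa_v\ge d_j$ whenever $k_j>0$.

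Let $K_v$ be the space of vectors supported on $E\cap v$ on which all cores in the subtree of $v$ vanish. Let $Z_v$ be the space of their margins. We claim that the core rows of the subtree are independent on $E\cap v$, and that the margin map is injective on $K_v$. In particular $\dim Z_v=\kappa_v$.

At a leaf this is Lemma 2. Suppose it holds for the children $l,r$ of $v$. Then $Z=Z_l\oplus Z_r$ has dimension $\kappa_v+c_j$. Except with probability $2\cdot2^{-d_j}$, the map $A_v$ is onto when restricted to $Z$, and $B_v$ is injective on $Z\cap\ker A_v$. These two properties give the claim for $v$. There are $O(\sqrt G)$ blocks, so the total failure probability is $O(G^{-3/2})$.

**Decoding the compressor.** Subtract the contribution of the unmarked inputs, so that the input is supported on $E$. Let $s_v$ and $y_v$ be its core and margin at $v$. All the $s_v$ are known, and so is the margin of the root.

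An upward pass computes vectors $q_v$ with $y_v-q_v\in Z_v$. At a leaf, use the right inverse to solve the core equations, and let $q_v$ be the margin of that solution. At any other block, choose $\zeta\in Z$ by a fixed linear rule so that $A_v\zeta=s_v-A_v(q_l,q_r)$, and put $q_v=B_v((q_l,q_r)+\zeta)$. Then
$$y_v-q_v\in B_v(Z\cap\ker A_v)=Z_v .$$

A downward pass finds the true margins. We have $(y_l,y_r)-(q_l,q_r)\in Z$, and the pair $(A_v,B_v)$ is injective on $Z$. Hence $(y_l,y_r)$ is a linear function of $s_v,y_v,q_l,q_r$. At the leaves, the left inverses return the input.

Each block at level $j\ge1$ uses $O(1)$ matrices with $O(d_j)$ rows and columns. The total cost is therefore $O(G)$, as before.

**Decoding the encoder.** Let $M$ be the matrix of all core rows. Since $M_E$ is onto, any values $s_v$ are the cores of some input supported on $E$. Run the upward pass. Adding an element of $K_{\rm root}$ to that input, we may assume that its root margin is $q_{\rm root}$. The downward pass then finds it.

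So $M_E$ has a right inverse of cost $O(G)$. Its transpose is a left inverse of $M_E^{\mathsf T}$ of cost $O(G)$, as required. ∎

### 4.2 Executing a Plan

Fix an acyclic plan $(f,y,\alpha)$. In each of the first $G$ slots of the frame, a configuration is drawn independently from $\alpha$ using the shared randomness. We describe one flow and drop the index $c$. Let $Y_i=\sum_jy_{ij}$.

**Lists.** The function $J\mapsto x_{iJ}(\alpha)$ is monotone and submodular, and vanishes at $\emptyset$. For an ordered list $\pi=(j_1,\dots,j_s)$ of distinct nodes with $y_{ij_r}>0$, define
$$g^\pi_{j_r}=x_{i,\{j_1,\dots,j_r\}}-x_{i,\{j_1,\dots,j_{r-1}\}},$$
and let $g^\pi$ vanish off the list. By Edmonds' theorem [22], every vertex of the polytope (2) on these nodes has this form. By Carathéodory's theorem, $(y_{ij})_j=\sum_\pi\omega_\pi g^\pi$ is a convex combination of at most $N$ such vectors.

In each slot, node $i$ is given list $\pi$ independently with probability $\omega_\pi$. The *owner* of a packet sent by $i$ is the first node on the list that hears it. On average, $j$ owns $\omega_\pi g_j^\pi$ packets per slot that were sent by $i$ under $\pi$. Relays never need to know which packets they own.

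**Sending.** Each node with $Y_i>0$ runs an encoder with $\theta=Y_i$. When it serves the flow in mode $m$, it transmits the first $R_i(m)$ outputs of that slot. All other outputs are discarded. A position is marked if its packet is transmitted and has an owner. The input of the source's encoder is the generation, read from the application as needed.

**Receiving.** A relay $j$ runs a compressor with $\theta=\omega_\pi g_j^\pi$ for each pair $(i,\pi)$ with $j\in\pi$. Its input at a position is the packet that $j$ heard from $i$ under $\pi$, or zero if there is none. A position is marked if $j$ owns that packet. The destination simply keeps what it hears.

**Queueing.** The compressors of relay $j$ write, in a fixed order, into one FIFO queue from which its encoder reads. By (1), their rates add up to $Y_j$. By Proposition 1(i), cumulative writes and reads therefore differ by $O(\sigma)$ at all times. We start the queue with a large enough multiple of $\sigma$ zero packets. It then never runs out, and it always holds $O(\sigma)$ packets.

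**Closing the frame.** After slot $G$, each relay sends the remainder of its queue to the destination, with bitmaps of the positions it heard. The bitmaps have $O(G)$ bits and fill $O(\sqrt G)$ packets. Pad this material to a fixed number $s=\Theta(\sigma)$ of packets.

The relays take turns and forward this material one hop at a time, along paths in the support of $y$. For a hop, choose a mode in which its success probability $p$ is positive, and send $\lceil4s/p\rceil$ uniformly random combinations. Except with probability $e^{-\Omega(s)}$, at least $2s$ of them arrive and they have rank $s$. Closing takes $O(\sigma)$ slots and $O(\sigma)$ storage. By (7), it takes $o(G)$ operations.

### 4.3 Proof of Theorem 1(b)–(e)

The number of machines is bounded in terms of the network. The marks of each machine are i.i.d. over slots, have the prescribed mean, and are independent of its matrices. So, for large $G$, with probability at least $1-1/G$ all closing transmissions succeed and Proposition 1(ii) holds for all machines. The destination then knows all marks from the bitmaps and its own receptions.

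It recovers the encoder inputs in reverse topological order. Suppose this has been done for every relay $j$ with $y_{ij}>0$. Everything written into the queue of $j$ was either read by its encoder or sent during closing. Hence all compressor outputs of $j$ are known.

Take a list $\pi=(j_1,j_2,\dots)$ of node $i$ and process it in order. Each unmarked input of the compressor at $j_r$ is either zero or a packet owned by one of $j_1,\dots,j_{r-1}$, so it is already known. Proposition 1(ii) yields the packets owned by $j_r$. If $j_r$ is the destination, it has them already.

After all lists are processed, every marked output of the encoder at $i$ is known. Proposition 1(ii) then yields its input. The induction ends at the source, which proves (b).

Parts (d) and (e) follow from Proposition 1 and the bounds in Section 4.2.

For (c), a generation has between $Gf_c-O(\sigma)$ and $Gf_c$ packets, and a frame has between $G$ and $G+O(\sigma)$ slots. The plan rates tend to $f^*$ by Lemma 1. Given the plans, the frames are independent, so the strong law of large numbers completes the proof. ∎

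## 5 Lower Bounds

We consider schemes whose generations consist of independent uniform data and are never mixed. Each generation has a fixed size and a fixed time window, and is decoded with probability at least $1-1/G$. The coding may be nonlinear. Let $r_c$ be the total size of the generations of flow $c$ whose windows end by time $T$, divided by $T$.

A scheme is *open-loop* if the modes and the assignment of transmissions to generations are drawn in advance. Given its plans, the scheme of Theorem 1 is open-loop, with windows shorter than $2G$ for large $G$.

**Theorem 2.** *(a) Suppose that every packet is heard by nobody with probability at least $\kappa>0$. There is $c_1>0$, depending on the network and the utilities, such that for large $G$ and all $T$, every open-loop scheme with windows of at most $2G$ slots satisfies*
$$\sum_cU_c(r_c)\le\sum_cU_c(f^*_c)-c_1\sqrt{\ln G/G}.$$

*(b) Consider a two-hop line in which both links send one packet per slot and succeed independently with probability $1/2$. If the relay stores at most $B\ge1$ packets, then even with instantaneous acknowledgments*
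$$\limsup_Tr\le\tfrac12-\Omega(1/B)+O(\ln G/G).$$
*A rate gap of $O(\sqrt{\ln G/G})$ therefore requires $B=\Omega(\sigma/\ln G)$.*

*Proof of (a).* Put $\varepsilon=\sqrt{\ln G/G}$. Take a generation of $k\ge1$ packets and condition on the schedule. A *cut* is a set of nodes that contains the source but not the destination. Count the transmissions of this generation that are sent inside the cut and heard outside it. Let $\Phi\le2RG$ be the least mean of this count over all cuts, and let $Z$ be the count for a minimizing cut. It is a sum of independent Bernoulli variables with means $p_i\le1-\kappa$, so its variance satisfies $s^2\ge\kappa\Phi$.

Given all receptions and all randomness other than this generation's data, the decoder's output is a function of those $Z$ packets. If $Z<k$, it is wrong with probability at least $1/2$. By Markov's inequality, outside a set of schedules of probability $G^{-3/4}$,
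$$\Pr(Z\le k-1)\le2G^{-1/4}.\tag{8}$$
We show that (8) implies $k\le(1-\Omega(\varepsilon))\Phi$.

Suppose first that $s\ge G^{1/20}$, and let $x=\frac14\sqrt{\ln G}$. The Berry–Esseen theorem gives
$$\Pr(Z\le\Phi-xs)\ge G^{-1/32-o(1)}-G^{-1/20}>2G^{-1/4}.$$
Hence $k\le\Phi-xs/2$. Since $s\ge\sqrt{\kappa\Phi}\ge\Phi\sqrt{\kappa/(2RG)}$, the claim follows.

Otherwise $\Phi\le G^{1/10}/\kappa$. Writing $Z_{-i}$ for the sum without term $i$, we have
$$k\Pr(Z=k)=\sum_ip_i\Pr(Z_{-i}=k-1)\le\frac\Phi\kappa\Pr(Z=k-1).$$
With (8), this gives $\Pr(Z\le k)=O(G^{-3/20})$. So $\Phi\ge(k+1)(1-O(G^{-3/20}))$, and therefore $k\le\Phi-\frac12\le(1-\varepsilon)\Phi$.

As $G^{-3/4}=o(\varepsilon)$, averaging over schedules gives $k\le(1-\Omega(\varepsilon))\mathbb E\Phi$.

Now let $\mu^*$ be a shadow price vector. By (4), $\mu_S^{c*}>0$. For $0<u<\mu_S^{c*}$, the set $\{i:\mu_i^{c*}>u\}$ is a cut. Integrating over $u$ bounds $\mu_S^{c*}\Phi$ by the sum of $\mathbb E(\mu_i^{c*}-\min_{j\text{ hears}}\mu_j^{c*})^+$ over the generation's transmissions from nodes $i\ne\mathrm{Dst}(c)$.

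The terms belonging to one slot, over all generations, total at most $\Psi(\mu^*)=\langle\mu_S^*,f^*\rangle$, which is positive. Hence $\langle\mu_S^*,r\rangle\le(1-\Omega(\varepsilon))\langle\mu_S^*,f^*\rangle$. Finally, (4) gives
$$\sum_c\big(U_c(r_c)-U_c(f_c^*)\big)\le\langle\mu_S^*,r-f^*\rangle .\qquad∎$$

*Proof of (b).* Condition on all losses and on the scheme's randomness, which also fixes the acknowledgments. Divide time into intervals of $W$ slots. Let $X$ and $Y$ be the numbers of successes on the two links in one interval.

What the destination receives in the interval consists of $Y$ packets. It is also determined by the relay's initial memory and its $X$ new packets. So it has a description of $\min(X,Y)+B$ packets.

For an absolute constant $a>0$, we have $\mathbb E\min(X,Y)\le W/2-a\sqrt W$. Take $W=\lceil(2B/a)^2\rceil$. Then the destination gains at most $(\frac12-\Omega(1/B))L$ bits of information per slot. By Fano's inequality, each generation of $k$ packets accounts for at least $(1-O(\ln G/G))kL$ bits. The generations are independent, so these amounts add. ∎

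## 6 Related Work

The framework we extend is that of [1], whose convergence argument follows Eryilmaz and Srikant [4]. Our weights are those of Neely and Urgaonkar [5], and delayed subgradient methods for coded networks appear in [7]. Lemma 1 adapts these known techniques. The policies in [5, 6] rely on reception feedback. Floating queues [8] need only logarithmic buffers when the dual optimum is unique and sharp, but the controller must observe the channel state.

Without feedback, random linear coding attains capacity as the block length grows [9]. Dana et al. [10] also supply the erasure locations to the destination, as our bitmaps do. The closest earlier results on buffers are the finite-memory codes of [11, 12], whose work per packet grows with the buffer. Theorem 2(b) is a form of the buffer loss studied in [11]. Pakzad et al. [13] compare memory, delay and complexity on lines. BATS codes [14], for which utility maximization is studied in [15], have constant cost at a fixed batch size. In general that size must grow for the gap to close.

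Several ingredients of our code have earlier sources.

- Forwarding syndromes to a decoder with side information is Wyner's idea [25].
- Separating settled from unsettled combinations along a tree resembles polarization [26].
- The accumulator and the merged segments in Lemma 3 come from the bounded-complexity erasure codes of Pfister, Sason and Urbanke [16, 17]. Those analyses are asymptotic (see the discussion in [18]), so we prove the finite-length estimate we need. Its random marks follow Janson and Luczak [24].
- Hashing through a good code follows [27], and completing a sparse solve by a small dense one follows [28].

## 7 Conclusions

With known loss statistics and long enough packets, the optimum of [1] can be approached without acknowledgments. Generations are finite, relay buffers are roughly the square root of the frame length, and the work per payload bit is bounded.

The result is asymptotic, and we have neither optimized the constants nor bounded the convergence time of the credits. As in [1], the max-weight step is centralized and NP-hard in general. It remains open whether the last logarithm in the buffer size can be removed at constant work, and whether the same bounds hold when the loss statistics are unknown.

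## Appendix

### A. Proof of Lemma 1

Credit movements are bounded, so every estimate is within $O(\epsilon_t)$ of $\mu(t)$, where $\epsilon_t=1/\ln^2(t+1)$. Strong concavity in (5) gives, for $x\in[0,R+1]$ with $U_c(x)$ finite,
$$\frac{(f_c(t)-x)^2-(f_c(t-1)-x)^2}{2\gamma}\le\frac{U_c(f_c(t))-U_c(x)-\hat\mu_S^c(t)(f_c(t)-x)}t.\tag{9}$$
Fix any shadow price vector $\mu^*$, and define
$$V(t)=\tfrac12|\mu(t)-\mu^*|^2+\tfrac1{2\gamma}|f(t-1)-f^*|^2,$$
$$\psi(f)=\sum_c\big[U_c(f_c^*)-U_c(f_c)+\mu_S^{c*}(f_c-f_c^*)\big].$$
By (4) and strict concavity, $\psi\ge0$, and $\psi$ is bounded away from zero outside each neighborhood of $f^*$.

Let $\Delta(t)$ be the vector in brackets in (6). The decision $y(t)$ satisfies (3) at $\mu^*$. Both sides of (3) are Lipschitz in $\mu$, so it attains (3) at $\mu(t)$ up to $O(\epsilon_t)$. Therefore
$$\langle\mu(t)-\mu^*,\Delta(t)\rangle\le\langle\mu_S(t)-\mu_S^*,f(t)-f^*\rangle-\varphi(\mu(t))+O(\epsilon_t).$$
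Combine this with (9) at $x=f_c^*\le R$. The cross terms cancel, leaving
$$V(t+1)\le V(t)-\frac{\varphi(\mu(t))+\psi(f(t))}t+O\Big(\frac{\epsilon_t}t\Big).$$
The errors are summable. So $V(t)$ converges, $\mu(t)$ is bounded, and $\sum_t(\varphi(\mu(t))+\psi(f(t)))/t<\infty$.

By (9) and (4), $|f(t)-f^*|^2$ increases by at most $O(1/t)$ in slot $t$. If it is at least $2\delta$ at a large time $t$, then it is at least $\delta$ throughout $[t/(1+\delta'),t]$, for some $\delta'>0$ independent of $t$. Such an interval contributes a fixed positive amount to $\sum\psi(f(t))/t$. This cannot happen for arbitrarily large $t$, so $f(t)\to f^*$.

Since $\sum1/t=\infty$, there are times $t_n\to\infty$ with $\varphi(\mu(t_n))\to0$ and $\mu(t_n)\to\mu^\circ$. Thus $\varphi(\mu^\circ)=0$. Sum (9) over $t_n<t\le(1+\delta)t_n$. The left side tends to zero, and on this range $\hat\mu(t)=\mu^\circ+O(\delta)+o(1)$. Hence
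$$0\le U_c(f_c^*)-U_c(x)-\mu_S^{c\circ}(f_c^*-x)+O(\delta).$$
Let $\delta\to0$. Since $f_c^*<R+1$, concavity extends the inequality to all $x\ge0$. So $\mu^\circ$ satisfies (4). For the choice $\mu^*=\mu^\circ$, the convergent sequence $V(t)$ tends to zero along $t_n$. This proves $\mu(t)\to\mu^\circ$.

For the plan, average $f(t)$, $y(t)$ and the configurations over $t\le T$, with weights proportional to $1/t$. The averages satisfy (2), and the average rate tends to $f^*$. By (6), the error in (1) is $(\mu(T+1)-\mu(1))/\sum_{t\le T}t^{-1}$, which tends to zero.

Cancel all cycles, decompose the remaining flow into paths, and keep those from source to destination. This only decreases $y$, so (2) is preserved, and (1) now holds exactly. Each rate changes by at most the total error in (1). ∎

### B. Proof of Lemma 2

We start from a cheap matrix that is invertible up to a small error in rank. The next lemma is proved in Appendix C.

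**Lemma 3.** *There is an absolute constant $C$ with the following property. For large $n$ and $0\le k\le n$, there is a random matrix $H$ of cost $O(n)$, with $n$ columns and $k+\lceil C\sqrt{n\ln n}\rceil$ rows. For each fixed set $E$ of $k$ columns, with probability at least $1-n^{-4}$, there is a matrix $X$ of cost $O(n)$ with $\operatorname{rank}(I-XH_E)\le C\sqrt{n\ln n}$.*

Write $d=d_0$, and call a matrix *cheap* if its cost is $O(n)$. By (7), every matrix with $O(d)$ rows and columns is cheap. We need two tools.

**Hashing.** Let $d\le w=O(d)$. There are binary linear codes with relative distance at least an absolute $\delta>0$ and with linear-size XOR encoders [19]. Encode a vector of length at most $n$ with such a code. Keep $\lceil2w/\delta\rceil$ independently chosen random coordinates, and multiply them by a uniform matrix with $O(d)$ rows. Call the resulting cheap matrix a *hash*.

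The sampling kills a given nonzero vector with probability at most $e^{-2w}$. So it is injective on any fixed subspace of dimension at most $w$, except with probability $2^{-w}$. Given injectivity, the hash acts on that subspace as a uniformly random linear map.

**Exact inverses.** Suppose that $S$ and $X$ are cheap and that $I-XS$ has rank $O(d)$. Then $Y=S-SXS$ is cheap and has rank $O(d)$. Invert a maximal nonsingular submatrix of $Y$ and pad it with zeros. This gives a cheap $Y^-$ with $YY^-Y=Y$. The matrix
$$S^-=X+(I-XS)Y^-(I-SX)$$
is cheap, and $SS^-S=SXS+YY^-Y=S$. It is therefore a right inverse if $S$ is onto, and a left inverse if $S$ is injective.

**Construction.** Let $B$ be a hash with $w_0$ rows. If $k_0=0$, then $|E|\le2\Gamma d$, so $B_E$ is injective except with probability $O(2^{-d})$. The second tool applies with $X=0$.

Now suppose $k_0>0$. Take $H$ from Lemma 3 with $k=\lfloor\theta b_0-2Rd\rfloor$, and apply the lemma to the first $k$ elements of $E$. There are at most $4Rd+1$ other elements. Pad $X$ with zero rows for them. Then, except with probability $n^{-4}\le G^{-2}$, the rank of $I-XH_E$ and the dimension of the left kernel of $H_E$ are both at most $C'd$. The constant $C'$ does not depend on $\Gamma$.

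Let $H^0$ consist of the first $k_0$ rows of $H$, and let $r=\lceil(C'+1)d\rceil$. Take independent hashes $P$ and $Q$ with $r$ rows, and with $k_0$ and $n$ columns respectively. Set
$$A=H^0+P^{\mathsf T}Q .$$
Choose $\Gamma\ge C'+2R+4$. Then $\ker H^0_E$ has dimension at least $(\Gamma-2R)d\ge r+d+1$. Except with probability $O(2^{-d})$, the map $Q$ sends this kernel onto $\mathbb F_2^r$, and $P$ is injective on the left kernel of $H^0_E$.

Suppose $v^{\mathsf T}A_E=0$. Applying this to $\ker H_E^0$ gives $Pv=0$. Then $v^{\mathsf T}H_E^0=0$, and so $v=0$. Thus $A_E$ is onto. Its kernel has dimension at most $2\Gamma d$, so the independent hash $B$ is injective on it, except with probability $O(2^{-d})$.

Both $A_E$ and $\binom AB_E$ arise from $H_E$ by deleting or adding $O(d)$ rows and adding a matrix of rank $O(d)$. Delete the corresponding columns of $X$, or add zero columns. The second tool then gives the two cheap inverses. ∎

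### C. Proof of Lemma 3

Symbols in this proof are local, and $\ell=\ln n$. If $k=n$, take the identity, padded with zero rows. Otherwise prepend a coordinate that is always zero and belongs to $E$. This raises $n$ and $k$ by one, so we may assume $1\le k<n$ and $1\in E$. Permute the other coordinates uniformly at random, and put $p=k/n$.

Let $u_j=x_1+\dots+x_j$. If $x$ is supported on $E$, then $u$ is constant on each of the $k$ *segments* that start at the elements of $E$. Every row of $H$ will be a sum of some of the $u_j$, and we call such a row a *check*.

**Step 1: degrees of the positions.** With $c=4/27$, let
$$F(b)=\frac{cb^3}{1-b+cb^3}=\frac{cb^3}{(1-2b/3)(1-b/3-2b^2/9)} .$$
This is a probability generating function with mean $27/4$ and radius of convergence $3/2$. Choose $\beta\in(0,1)$ with $F(\beta)=1-p$.

Give each position an independent number of *sockets*, with generating function $F(\beta a)/F(\beta)$. This law is stochastically dominated by that of $F$. The total number $M$ of sockets therefore has mean $\bar M\in[3n,27n/4]$. By Bernstein's inequality, $|M-\bar M|=O(\sqrt{n\ell})$ except with probability $n^{-6}$. If this bound fails, set $H=0$.

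The segment lengths are distributed as $k$ independent geometric variables of mean $1/p$, conditioned to sum to $n$. The conditioning event has probability
$$\frac kn\Pr(\mathrm{Bin}(n,p)=k)\ge\frac1{n(n+1)} .$$
Without the conditioning, the socket counts of the segments are independent, with generating function
$$\Lambda(a)=\frac p{1-p}\cdot\frac{F(\beta a)}{1-F(\beta a)}=\frac{(1-\beta)a^3}{1-\beta a},\qquad k\Lambda'(1)=\bar M .$$
Let $\lambda=\Lambda'/\Lambda'(1)$, and let $A$ be the inverse of $\lambda$ on $[0,1]$. We have $\lambda(a)=g(\beta a)/g(\beta)$, where $g(b)=(1-b)^{-2}-1-2b$.

**Step 2: degrees of the checks.** The function $\xi(y)=1-\beta A(1-y)$ satisfies $\xi^{-2}+2\xi-3=g(\beta)(1-y)$. Hence
$$\xi'=\frac{g(\beta)}2\cdot\frac{\xi^3}{1-\xi^3}\qquad\text{on }[0,1).$$
By induction, every derivative of $\xi$ is a power series in $\xi$ with nonnegative coefficients. By Bernstein's theorem, a function with all derivatives nonnegative on $[0,1)$ equals its Taylor series there. So
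$$1-A(1-y)=\sum_{d\ge2}\rho_dy^{d-1}$$
for a probability distribution $(\rho_d)$. Put $T(d)=\sum_{j>d}\rho_j$. Then
$$A(z)=\sum_{d\ge1}T(d)z(1-z)^{d-1},\qquad 1-\sum_{d\ge1}\frac{T(d)}{d(d+1)}=\sum_d\frac{\rho_d}d=\int_0^1\lambda=\frac k{\bar M}.\tag{10}$$

Since $\lambda(a)/a^2$ is nondecreasing, $A(z)\ge\sqrt z$ and $A(z/36)\ge A(z)/6$. By (10), $A(1/d)\ge\frac1{ed}\sum_{j\le d}T(j)$. It follows that
$$\tfrac16A(1/d)\le A\big(\tfrac1{36d}\big)\le\tfrac1{36d}\sum_{j\le d}T(j)+T(d)\le\tfrac1{12}A(1/d)+T(d),$$
and so $T(d)\ge1/(12\sqrt d)$.

Let $\vartheta=\Theta\sqrt{\ell/n}$ for a large absolute constant $\Theta$, and put $\tilde T(d)=(T(d)-\vartheta\sqrt d)^+$. For $d=M,M-1,\dots,2$, create as many checks with $d$ sockets as possible, keeping the total number of check sockets at most $M\tilde T(d-1)$. Then add checks with one socket until there are $M$ check sockets.

Match check sockets to position sockets uniformly at random. The value of a check is the sum of the $u_j$ matched to it. This defines $H$, at cost $O(n)$.

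Let $S(d)$ be the number of sockets in checks of degree above $d$. By construction,
$$M\tilde T(d)-\min(d+1,M)\le S(d)\le M\tilde T(d).$$
By (10), the number of checks is
$$M-\sum_d\frac{S(d)}{d(d+1)}\le\frac{Mk}{\bar M}+O(M\vartheta+\ell)=k+O(\sqrt{n\ell}).$$
Pad $H$ with zero rows to the stated size.

Define $\tilde A$ from $\tilde T$ as in (10), and put $\eta=\eta(z)=\sqrt{\ell/(nz)}$. Let $\vartheta\le z\le1$. The interval $[1/(2z),1/z]$ contains at least $1/(3z)$ integers $d$. Each of them has $z(1-z)^{d-1}\ge z/e$ and $\min(T(d),\vartheta\sqrt d)\ge\vartheta/(12\sqrt z)$. Therefore
$$\tilde A(z)\le A(z)-\Theta\eta/108 .\tag{11}$$

**Step 3: peeling.** Reveal the matching one edge at a time, with all segments initially unsolved.

- If a solved segment has an unrevealed socket, reveal the partner of that socket.
- Otherwise, if a check has exactly one unrevealed socket, reveal its partner and declare the partner's segment solved.

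Break ties by a fixed order, and stop when neither rule applies. Every revealed edge ends in a solved segment. So, in the second rule, the check determines the value of the new segment. All solved values are computed from $Hx$ with $O(n)$ XORs.

To generate the matching, give every socket an independent uniform mark in $(0,1)$. Always take as partner the unrevealed socket of largest mark on the opposite side. Let $a$ and $z$ be the marks of the latest partners on the position side and the check side, initially $1$. Given the history, the unrevealed marks are independent and uniform on $(0,a)$ and $(0,z)$ respectively. The matching is therefore uniform.

When $j$ edges remain, the next step multiplies $az$ by an independent factor distributed as the maximum of $j$ uniform variables. Continue with independent factors after the process stops. The successive values of $az$ then have the joint law of the decreasing order statistics of $M$ uniform variables.

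From now on, $a$ and $z$ denote the values at the stopping time, and $\nu$ is the number of unrevealed edges. We show that $\nu=O(\sqrt{n\ell})$.

**Step 4: three estimates.** Consider at most $7n$ independent continuous random variables. Except with probability $n^{-6}$, the number of them below $x$ differs from its mean $h(x)$ by $O(\sqrt{h(x)\ell}+\ell)$, for all $x$ at once. This follows from Bernstein's inequality at points where $h$ is an integer, and monotonicity. Applied to the order statistics above, it gives
$$|\nu-Maz|=O(\sqrt{nz\ell}+\ell).\tag{12}$$

At the stop, every unrevealed check socket has a mark below $z$ and shares its check with another such socket. For a fixed $z$, the expected number of sockets with this property is
$$z\sum_dS(d)z(1-z)^{d-1}\le Mz\tilde A(z).$$
Their number equals the number of marks below $z$, minus the number of checks whose smallest mark is below $z$, plus the number of checks whose second smallest mark is below $z$. Each of these counts has mean at most $Mz$ and obeys the uniform bound. Hence
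$$\nu\le Mz\tilde A(z)+O(\sqrt{nz\ell}+\ell).\tag{13}$$

Finally, let $V(x)$ count the sockets of those segments whose marks are all below $x$. At the stop, the unrevealed position sockets are exactly those of the unsolved segments, so $\nu\le V(a)$. Without the conditioning of Step 1, and for $0<x<x'\le1$,
$$\mathbb E(x'/x)^{V(x)}=\big(1+\Lambda(x')-\Lambda(x)\big)^k\le\exp\big(\bar M\lambda(x')(x'-x)\big).$$
Since $\ln(x'/x)\ge(x'-x)/x'$, Markov's inequality gives
$$V(x)\le\bar Mx'\lambda(x')+12\ell/(x'-x)\tag{14}$$
except with probability $n^{-12}$. After the conditioning, (14) holds for all pairs of multiples of $1/n$, except with probability $2n^{-8}$. All the exceptional events together have probability well below $n^{-4}$.

**Step 5: conclusion.** If $z<\vartheta$, then (12) gives $\nu=O(\sqrt{n\ell})$. Otherwise $\ell\le\sqrt{nz\ell}=nz\eta$. By (11)–(13), for a constant $C_0\ge4$ independent of $\Theta$,
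$$\Big|\frac\nu{\bar Mz}-a\Big|\le C_0\eta,\qquad\frac\nu{\bar Mz}\le A(z)-\frac{\Theta\eta}{108}+C_0\eta .$$
Choose $\Theta$ so large that these imply $A(z)-a\ge(4C_0+10)\eta$.

Let $a'\in[a+2\eta,a+3\eta]$ be a multiple of $1/n$. Then $a'<A(z)\le1$, and convexity gives $\lambda(a')\le za'/A(z)$. Apply (14) with $x'=a'$ and with $x$ equal to $a$ rounded up to a multiple of $1/n$. We obtain
$$a'-(C_0+3)\eta\le\frac\nu{\bar Mz}\le\frac{a'^2}{A(z)}+C_0\eta .$$
Consequently
$$\min\big(a',A(z)-a'\big)\le\frac{2a'(A(z)-a')}{A(z)}\le(4C_0+6)\eta .$$
Since $A(z)-a'\ge(4C_0+7)\eta$, the minimum is $a'$. So $a=O(\eta)$, and $\nu=O(nz\eta)=O(\sqrt{n\ell})$.

At most $\nu$ segments are unsolved. Each original coordinate of $x$ in $E$ is the difference between the values of two adjacent segments. Let $X$ output this difference when both segments are solved, and zero otherwise. Then $X$ has cost $O(n)$, and $I-XH_E$ has at most $2\nu$ nonzero rows. ∎
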